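# Near-Optimal Subgroups at Every Support Threshold from a Few Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup discovery looks for parts of a population in which a target variable has an unusual distribution. Yang et al. recently described the subgroup of largest Kullback-Leibler (KL) divergence for each minimum support separately. The optimal subgroups for two thresholds can be disjoint, whereas a user who enlarges a subgroup would like to keep the individuals already selected. We ask how much divergence is lost when the subgroups must be nested, that is, read off a ranking of the population. We prove that one ranking is always within two bits of the optimum at all thresholds simultaneously, and that no guarantee better than one bit is possible. With $k$ rankings, the worst-case loss is $(\log k+O(\log\log k))/k$ nats, with matching upper and lower bounds. Hence $(1+o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$ rankings suffice, and are sometimes necessary, to trace the whole deviation-support Pareto front within $\varepsilon$. This number does not depend on the size of the model, although tracing the front exactly can take exponentially many rankings. The two-bit guarantee comes with a short algorithm that merges the subgroups returned by any method into one ranking.

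## 1 Introduction

A subgroup is a subset $Q$ of the feature space $\mathcal X$. It is judged by its *support* $P(X\in Q)$ and its *deviation*, the KL divergence of $P(Y\mid X\in Q)$ from $P(Y)$. Yang et al. [1] study the most deviating subgroup of support at least $\alpha$. They assume that $\mathcal X$ splits into finitely many *atoms*, on each of which the law of $Y$ given $X$ is constant. They show that some optimal subgroup then consists of whole atoms and a part of at most one more.

**Optimal subgroups are not nested.** Let $Y$ be binary, and take three atoms with masses $0.1, 0.4, 0.5$ and positive rates $1, 0.1, 0.72$. The overall rate is $1/2$. At $\alpha=0.1$ the optimal subgroup is the first atom, and at $\alpha=0.4$ it is the second. A study that raises its recruitment target would have to dismiss everyone it has enrolled. A ranking avoids this, since raising $\alpha$ only adds individuals.

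**Existing work treats each threshold separately.** In [1] the atoms are shared by all thresholds, but the selection among them is made afresh for each $\alpha$. For a binary target there are only two patterns of selection: sort by the positive rate, upwards or downwards. A richer target can deviate in many directions, and the best direction can change with $\alpha$ arbitrarily often.

**Research gap.** *How many rankings does it take to cover the deviation-support Pareto front to a given accuracy?* The deviation can be as large as $\log(1/\alpha)$, and there can be any number of atoms. It is therefore not evident that a bounded number of rankings can guarantee a bounded loss.

**Our approach.** Support times deviation is a supermodular function of the subgroup, plus a term that depends only on the support. Consequently, the cost of merging two good subgroups is at most an entropy of mixing, however large their deviations are. We schedule the merges so that these entropies remain small.

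**Contributions.**

- We determine the worst-case loss of $k$ rankings as $(1+o(1))(\log k)/k$ (Theorem 3.5). The upper bound extends to arbitrary distributions (Corollary 3.6).
- We show that the worst-case loss of one ranking is between one and two bits (Theorem 3.4), and we find the exact cost of changing the threshold once (Theorem 3.3).
- We give an algorithm that turns any collection of subgroups into one ordering of the atoms, losing at most two bits against each of them (Theorem 4.1).

## 2 Related work

Subgroup discovery goes back to Klösgen [2] and Wrobel [3]. Support-weighted KL scores are used in [4, 5], and the constrained problem is the subject of [1]. PRIM [6] returns a nested sequence of boxes by greedy peeling. Neill [7] gives conditions under which the optimum of a scan statistic is a prefix of one sorted list. We know of no earlier bound on the cost of nesting for the KL divergence of a general target.

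The closest general theory is incremental maximization, which seeks one ordering that is good at every cardinality. Bernstein, Disser and Groß [8] obtain the ratio $2.618$ for a broad class of monotone objectives, and a lower bound of $2.246$ is proved in [9]. Bienkowski et al. [10] obtain $1.373$ for monotone submodular objectives. These results do not apply here, because support times deviation is not monotone: it vanishes on the whole population. Moreover, a constant ratio would permit an unbounded loss in nats.

We borrow several ideas. The geometric levels in Section 4, and the resulting factor $4$, come from doubling in online bidding [11]. The round-robin use of $k$ rankings follows the scheduling of contract algorithms on $k$ processors [12]. The ratio obtained there, $(k+1)^{1+1/k}/k$, also has logarithm asymptotic to $(\log k)/k$. Scheduling alone does not prove our bound, since subgroups overlap and the front can be arbitrarily steep. Our hard instances adapt the power-law instances of [8].

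Supermodularity is classically used to obtain nested solutions of penalized problems [13], which are optimal at some cardinalities [14]. We need guarantees at all supports. Finally, the gridding argument of Papadimitriou and Yannakakis [15] approximates the front on $[\alpha_0,1]$ with about $\varepsilon^{-1}\log(1/\alpha_0)$ subgroups. Counting rankings instead removes the dependence on $\alpha_0$.

## 3 Theory

We use the partition-based model of [1]. The atoms $S_1,\dots,S_m$ partition $\mathcal X$ and have masses $\pi_i>0$, and $Y$ has law $P_i$ given $X=x$ for every $x\in S_i$. We assume that any subgroup can be split in any proportion, as random tie-breaking always allows. Write

$$d(Q)=\mathrm{KL}\big(P(Y\mid X\in Q)\,\|\,P(Y)\big),\qquad F(\alpha)=\max_{P(X\in Q)\ge\alpha}d(Q).$$

The *regret* of a subgroup $Q$ of support $\alpha$ is $\mathrm{reg}(Q)=F(\alpha)-d(Q)$. We call $Q$ *optimal* if its regret is zero. Logarithms are natural, so one bit is $\log2$. We write $H$ for entropy and $H_2$ for binary entropy. All proofs are in Appendices A and B.

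**Definition 3.1 (Price of Nesting).** A *ranking* is an increasing family of subgroups $(Q_\alpha)_{0<\alpha\le1}$ in which $Q_\alpha$ has support $\alpha$. The *price of nesting* with $k$ rankings is

$$\kappa_k=\sup_{P}\ \inf_{Q^1,\dots,Q^k}\ \sup_{0<\alpha\le1}\ \min_{j\le k}\ \mathrm{reg}(Q^j_\alpha),$$

where $P$ ranges over partition-based models with any number of atoms and any target space, and $Q^1,\dots,Q^k$ range over rankings.

Some loss must be allowed if the number of rankings is to be small.

**Proposition 3.2 (Exact Coverage).** *For every $m\ge2$ there is a model with $m$ atoms in which zero regret at all thresholds requires at least $\binom m{\lfloor m/2\rfloor}$ rankings.*

**Changing the threshold once.** Suppose that a user holds an optimal subgroup and then revises the threshold.

**Theorem 3.3 (Growing and Shrinking an Optimal Subgroup).** *Let $0<a<b\le1$ and $r=a/b$.*

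1. *Every optimal subgroup of support $a$ is contained in a subgroup of support $b$ with regret at most $H_2(r)$.*
2. *Every optimal subgroup of support $b$ contains a subgroup of support $a$ with regret at most $H_2(r)/r$.*

*For every $r\in(0,1)$, neither bound can be replaced by a smaller number.*

Growing once thus costs at most one bit. The cost of shrinking is unbounded as $r\to0$.

**All thresholds at once.** A ranking revises the threshold continuously, so these costs might be expected to accumulate. They remain bounded.

**Theorem 3.4 (One Ranking).** *We have $\log2\le\kappa_1\le\log4$. The upper bound is achieved by a ranking that lists whole atoms one after another.*

In such a ranking every $Q_\alpha$ has at most one fractional atom, which is the form identified in [1]. Regret below one bit requires several rankings, and the next theorem gives the rate.

**Theorem 3.5 (Main Result: The Price of Nesting).** *There is an absolute constant $C$ such that, for all $k\ge3$,*

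$$\frac{\log k-\log\log k-C}{k}\ \le\ \kappa_k\ \le\ \frac{\log k+\log\log k+C}{k}.$$

*In particular, the least $k$ with $\kappa_k\le\varepsilon$ is $(1+o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$.*

The rate reflects a balance between two costs. We cut the front into stretches, each covered by nested subgroups of regret at most $\delta$, and assign the stretches to the rankings in rotation. A ranking must retain whatever it selected $k$ stretches earlier, and we show that this costs roughly $e^{-k\delta}$. The two costs balance near $\delta=(\log k)/k$. Unlike the ranking in Theorem 3.4, these rankings may fill several atoms at once.

Because the bounds do not involve $m$, the partition-based assumption can be removed.

**Corollary 3.6 (Arbitrary Distributions).** *Let $(X,Y)$ have any joint distribution, and define $F$ by a supremum. For all $\alpha_0,\gamma>0$ there are $k$ rankings, using random tie-breaking, such that at every $\alpha\ge\alpha_0$ one of them has deviation at least $F(\alpha)-\kappa_k-\gamma$.*

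## 4 Merging given subgroups into one ranking

The two-bit guarantee does not require optimal subgroups as input. Algorithm 1 starts from a family $\mathcal F$ of candidates, such as the outputs of AtomSD [1] at several thresholds. Let $d_{\max}=\max_i d(S_i)$ and $P_Q=P(Y\mid X\in Q)$.

> **Algorithm 1: Tiered ranking**
>
> *Input:* the atoms, and a family $\mathcal F$ of subgroups that includes $\mathcal X$.
>
> For $j=0,1,2,\dots$, until every atom is listed:
>
> 1. Set $t_j=d_{\max}-j\log2$.
> 2. Choose $Q_j\in\mathcal F$ maximizing $P(X\in Q)\,(d(Q)-t_j)$.
> 3. Let $A_j$ be the union of the atoms with $d(S_i)-\mathrm{KL}(P_i\|P_{Q_j})\ge t_j$.
> 4. Append the unlisted atoms of $A_j$, in any order.

**Theorem 4.1 (Guarantee for Tiered Ranking).** *Let $\mathcal F$ be finite, or the family of all subgroups. Algorithm 1 stops after $O(1+d_{\max})$ rounds. For every $\alpha$, the prefix of support $\alpha$ of its output has deviation at least*

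$$\max\{d(Q):Q\in\mathcal F,\ P(X\in Q)\ge\alpha\}-\log4.$$

For finite $\mathcal F$, a round takes $O(|\mathcal F|+m)$ divergence evaluations. Taking $\mathcal F$ to be all subgroups gives the upper bound in Theorem 3.4. It also shows that $O(1+d_{\max})$ unconstrained, support-weighted searches determine the whole constrained front to within two bits.

## 5 Conclusion

The KL-optimal subgroups at different support thresholds can be far from nested, but nearly optimal ones lie on a few rankings. One ranking loses at most two bits, and the worst-case loss of $k$ rankings is asymptotically $(\log k)/k$. Neither bound depends on the number of atoms or the type of target.

**Limitations and future work.** We have not determined the exact value of $\kappa_1$ or the second-order term of $\kappa_k$. The constant in the upper bound of Theorem 3.5 is large, and its construction uses optimal subgroups, so it is not an efficient algorithm. Additive guarantees say little when the best deviation is itself small. Our results concern population quantities, and we report no experiments.

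## References

[1] L. Yang, Q. Huang, N. van Stein, T. Bäck, M. van Leeuwen, Z. Li. Optimal subgroup discovery at every support threshold. arXiv:2611.03053, 2026.

[2] W. Klösgen. Explora: A multipattern and multistrategy discovery assistant. In *Advances in Knowledge Discovery and Data Mining*, 1996.

[3] S. Wrobel. An algorithm for multi-relational discovery of subgroups. *PKDD*, 1997.

[4] M. van Leeuwen. Maximal exceptions with minimal descriptions. *Data Mining and Knowledge Discovery*, 2010.

[5] S. Xu, N. P. Walter, J. Kalofolias, J. Vreeken. Learning exceptional subgroups by end-to-end maximizing KL-divergence. *ICML*, 2024.

[6] J. H. Friedman, N. I. Fisher. Bump hunting in high-dimensional data. *Statistics and Computing*, 1999.

[7] D. B. Neill. Fast subset scan for spatial pattern detection. *Journal of the Royal Statistical Society B*, 2012.

[8] A. Bernstein, Y. Disser, M. Groß. General bounds for incremental maximization. arXiv:1705.10253, 2017.

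[9] Y. Disser, M. Klimm, K. Schewior, D. Weckbecker. Incremental maximization via continuization. arXiv:2305.01310, 2023.

[10] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.

[11] M. Chrobak, C. Kenyon, J. Noga, N. E. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

[12] D. S. Bernstein, T. J. Perkins, S. Zilberstein, L. Finkelstein. Scheduling contract algorithms on multiple processors. *AAAI*, 2002.

[13] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[14] K. Nagano, Y. Kawahara, K. Aihara. Size-constrained submodular minimization through minimum norm base. *ICML*, 2011.

[15] C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of Web sources. *FOCS*, 2000.

## Appendix A: Proofs of the upper bounds

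### A.1 Allocations and basic inequalities

As in [1], we identify a subgroup with its *allocation* $q\in\prod_i[0,\pi_i]$, where $q_i=P(X\in Q\cap S_i)$. Its support is $|q|=\sum_iq_i$. The symbols $\le$, $\wedge$ (minimum), $\vee$ (maximum) and $(\cdot)^+$ act coordinatewise. Fix in each atom a nested family of subsets of all masses. Then every continuous nondecreasing path of allocations is part of a ranking.

Let $\phi(x)=x\log x$ and $u_q=\sum_iq_i\,dP_i/dP_Y$. Define

$$h(q)=\mathbb E\,\phi(u_q(Y)),\qquad g(q)=|q|\,d(q)=h(q)-\phi(|q|).$$

The function $g$ is nonnegative, continuous and positively homogeneous. It is subadditive, by convexity of the KL divergence. Scaling an allocation down preserves its deviation, so

$$G(\alpha):=\alpha F(\alpha)=\max_{|q|=\alpha}g(q),$$

and $G$ is continuous. Since $u_q\le1$, we have $g(q)\le-\phi(|q|)\le1-|q|$. Therefore

$$\text{for }t<-1,\text{ the only maximizer of }g(q)-t|q|\text{ is }q=\pi.\tag{1}$$

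The entropy of mixing is

$$M(x,y)=\phi(x+y)-\phi(x)-\phi(y)=(x+y)\,H_2\Big(\frac{x}{x+y}\Big).$$

In each argument it is nondecreasing, concave and zero at zero, hence subadditive. The inequality $\log v\le(v-1)/\sqrt v$ for $v\ge1$ gives

$$M(x,y)\le2\sqrt{xy},\qquad M(x,y)\le y\Big(1+\log\frac{x+y}{y}\Big).\tag{2}$$

We also use Gibbs' inequality: for a probability vector $w$ and reals $t_l$,

$$\sum_lw_lt_l-H(w)\ge-\log\sum_le^{-t_l}.\tag{3}$$

Define the *gain of $z$ given $q$* by $g(z\mid q)=h(q+z)-h(q)-\phi(|z|)$. Equivalently,

$$g(q+z)=g(q)+g(z\mid q)-M(|q|,|z|).\tag{4}$$

**Lemma A.1.** *For nonnegative vectors $q\le q'$, $z$, $z'$ and for $\theta\in[0,1]$:*

- *(a) $g(z)\le g(z\mid q)\le g(z\mid q')$. In particular, $h$ is superadditive.*
- *(b) $g(\theta z\mid q)\ge\theta\,g(z\mid q)$.*
- *(c) $g(z+z'\mid q)=g(z\mid q)+g(z'\mid q+z)-M(|z|,|z'|)$.*

*Proof.* By convexity, $\phi(u+v)-\phi(u)$ is nondecreasing in $u$ for $v\ge0$. Together with $g(z\mid0)=g(z)$, this gives (a). By (4), the gain is jointly homogeneous, so $g(\theta z\mid q)\ge g(\theta z\mid\theta q)=\theta g(z\mid q)$. Part (c) follows from the definition. ∎

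### A.2 The bounds in Theorem 3.3

Let $A$ and $B$ be any optimal allocations of supports $a$ and $b$. Put $I=A\wedge B$, $Z=B-I$, $x=a-|I|$ and $\theta=x/|Z|$. Then $A'=I+\theta Z$ satisfies $A'\le B$ and $|A'|=a$. Likewise, $B'=A+(1-\theta)Z$ satisfies $A\le B'\le A\vee B$ and $|B'|=b$. By Lemma A.1,

$$\begin{aligned}
h(A')&\ge h(I)+\theta g(Z\mid I)+\phi(x),\\
h(B')&\ge h(A)+(1-\theta)g(Z\mid I)+\phi(b-a),\\
h(B)&=h(I)+g(Z\mid I)+\phi(x+b-a).
\end{aligned}$$

Hence

$$a\,\mathrm{reg}(A')+b\,\mathrm{reg}(B')=h(A)+h(B)-h(A')-h(B')\le M(x,b-a)\le bH_2(r).$$

Both regrets are nonnegative, so both bounds follow. Sharpness is proved in Appendix B.3. ∎

### A.3 Proof of Theorem 4.1

By (1), once $t_j<-1$ we have $Q_j=\mathcal X$, and then $A_j=\mathcal X$. This bounds the number of rounds.

Let $s_j(i)=d(S_i)-\mathrm{KL}(P_i\|P_{Q_j})=\mathbb E_{P_i}\log(dP_{Q_j}/dP_Y)$, which may be $-\infty$. With the convention $0\cdot\infty=0$, every allocation $z$ satisfies

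$$\sum_iz_is_j(i)=g(z)-|z|\,\mathrm{KL}(P_z\|P_{Q_j})\le g(z),$$

with equality at $z=Q_j$. This has two consequences. First,

$$g(z)\ge t_j|z|\quad\text{for all }z\le A_j.\tag{5}$$

Second, for any $Q\in\mathcal F$ of support at least $\alpha$,

$$g(A_j)-t_j|A_j|\ge\sum_i\pi_i(s_j(i)-t_j)^+\ge\big(g(Q_j)-t_j|Q_j|\big)^+\ge\alpha\,(d(Q)-t_j).\tag{6}$$

Set $A_{-1}=0$ and $t_{-1}=d_{\max}+\log2$. Then (5) and the outer inequality of (6) also hold for $j=-1$, because $d(Q)\le d_{\max}$.

The prefix $q$ of support $\alpha$ satisfies $\bigvee_{l\le j}A_l\le q\le\bigvee_{l\le j+1}A_l$ for some $j\ge-1$. So we can write $q=\sum_{l\le j+1}z_l$ with $z_j=A_j$ and $0\le z_l\le A_l$. Put $w_l=|z_l|/\alpha$. Superadditivity of $h$, followed by (5), (6) and (3), gives

$$d(q)\ \ge\ \frac1\alpha\sum_lg(z_l)-H(w)\ \ge\ d(Q)-t_j+\sum_lw_lt_l-H(w)\ \ge\ d(Q)-\log\sum_{l\le j+1}e^{t_j-t_l}.$$

The last sum is less than $2+1+\frac12+\dots=4$. ∎

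### A.4 The upper bound in Theorem 3.5

**Step 1: Allocations that are cheap to retain.** For $t\le d_{\max}$, let $\Phi(t)=\max_q\,(g(q)-t|q|)$. Fix a maximizer $K_t$ and put $c_t=|K_t|$. For $t=d_{\max}$ we take $K_t$ to be a most deviating atom. Each $K_t$ is optimal. Comparing the maximizers at two values of $t$ shows that $c_t$ is nonincreasing in $t$, so $c_t>0$. By (1), $c_t=1$ for $t<-1$.

Call an allocation $R$ *$t$-rich* if, for every allocation $q$, the vector $z=(R-q)^+$ satisfies $g(z\mid q)\ge t|z|$.

**Lemma A.2.**

- *(a) Every optimal allocation of support at most $c_t$ is $t$-rich.*
- *(b) The coordinatewise maximum of $n$ allocations that are $t$-rich is $(t-\log n)$-rich.*

*Proof.* (a) By subadditivity and the choice of $K_t$, every $z'\le K_t$ has $g(z')\ge g(K_t)-g(K_t-z')\ge t|z'|$.

Let $B$ be optimal with $|B|\le c_t$. Given $q$, put $I=B\wedge q$ and $z=B-I=(B-q)^+$. Since $|(K_t-I)^+|\ge c_t-|I|\ge|z|$, there is $z'\le(K_t-I)^+$ with $|z'|=|z|$. The allocation $I+z'$ has the same support as $B$, so optimality of $B$ gives $g(z\mid I)\ge g(z'\mid I)$. Thus

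$$g(z\mid q)\ge g(z\mid I)\ge g(z'\mid I)\ge g(z')\ge t|z|.$$

(b) Let $R$ be $t$-rich and $R'$ be $t'$-rich. Put $z=(R-q)^+$ and $z'=(R'-q-z)^+$, so that $z+z'=((R\vee R')-q)^+$. Lemma A.1(c) and (3) give

$$g(z+z'\mid q)\ge t|z|+t'|z'|-M(|z|,|z'|)\ge-|z+z'|\log(e^{-t}+e^{-t'}).$$

The claim follows by induction on $n$. ∎

**Step 2: Covering one stretch of the front.** We next construct a function of the support whose decrease bounds the regret along a nested path, and whose value bounds the slope of $G$.

**Lemma A.3.** *Let $T\le d_{\max}$, $K=K_T$ and $c=c_T$. The function*

$$\tau_T(s)=F(s)-\frac{\Phi(T)}{s}-20\Big(1-\sqrt{c/s}\Big),\qquad c\le s\le1,$$

*is continuous and nonincreasing, and $\tau_T(c)=T$.*

*For any $c\le a\le b\le1$, there are an optimal $B$ of support $b$ and a continuous nondecreasing path $q(s)$, $s_0\le s\le b$, with $|q(s)|=s$, $q(s_0)\le K$ and $q(b)\le K\vee B$, such that*

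$$G(\alpha)\le g(q(s))+(\tau_T(a)+20)(\alpha-s)+\alpha\,(\tau_T(a)-\tau_T(b))\tag{7}$$

*whenever $\max\{a,s\}\le\alpha\le1$.*

*Proof.* Put

$$\Delta(q)=\Phi(T)+T|q|-g(q),\qquad D(s)=\min_{|q|=s}\Delta(q)=\Phi(T)+Ts-G(s),$$

and let $\omega_s=\sqrt{c/s}$ and $\psi(s)=D(s)/s-18\omega_s$. Then $\Delta\ge0$, $\Delta(K)=0$, and

$$\tau_T(s)=T-\psi(s)+2\omega_s-20.\tag{8}$$

In particular, $\tau_T$ is continuous and $\tau_T(c)=T$.

*Two candidate paths.* Let $B$ be optimal of support $b>c$. Put

$$I=B\wedge K,\qquad Z=B-I,\qquad i=|I|,\qquad\mu=b-i,\qquad x=c-i.$$

Since $x/\mu\le c/b$, we have $x\le\mu\omega_b$ and, by (2), $M(x,\mu)\le2\mu\omega_b$. Let $\sigma=T\mu-g(Z\mid I)$. By (4) and Lemma A.1, for $q\in\{I,K\}$ and $\theta\in[0,1]$,

$$D(b)=\Delta(I)+\sigma+M(i,\mu),\qquad\Delta(q+\theta Z)\le\Delta(q)+\theta\sigma+M(|q|,\theta\mu).\tag{9}$$

First take $q=K$ and $s=c+\theta\mu\le b$. Then $\theta\le s/b$ and $\sigma\le D(b)$, so (2) gives

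$$\Delta(K+\theta Z)\le\frac sbD(b)+2s\omega_s.\tag{10}$$

Next take $q=I$. Concavity of $M(i,\cdot)$ gives $M(i,\theta\mu)\le M(i,\mu)-(1-\theta)\mu\log(b/\mu)$. Therefore

$$M(i,\theta\mu)-\theta M(i,\mu)\le(1-\theta)\,i\log(b/i)\le(1-\theta)\mu\omega_b,$$

where the last step uses $\log v\le(v-1)/\sqrt v$ and $i\le c$. Substituting in (9),

$$\Delta(I+\theta Z)\le\theta D(b)+(1-\theta)\big(\Delta(I)+\mu\omega_b\big).\tag{11}$$

To bound $\Delta(I)$, note that $K+Z=K\vee B$ has support $b+x$. By (9) and subadditivity of $M$,

$$D(b+x)\le\sigma+M(c,\mu)\le\sigma+M(i,\mu)+M(x,\mu).$$

Hence

$$\Delta(I)\le D(b)-D(b+x)+2\mu\omega_b.\tag{12}$$

We use (12) twice. Dropping $D(b+x)\ge0$ and substituting in (11) shows that

$$D(s)\le D(b)+3(b-s)\qquad\text{for all }c\le s\le b\le1.$$

Applying this to the pair $(b,b+x)$ and returning to (12) gives $\Delta(I)\le3x+2\mu\omega_b\le5\mu\omega_b$. For $s=i+\theta\mu$ we again have $\theta\le s/b$, so (11) becomes

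$$\Delta(I+\theta Z)\le\frac sbD(b)+6(b-s)\omega_b.\tag{13}$$

*Monotonicity.* For $c\le s\le b\le4s$,

$$(b-s)\omega_b=s(\omega_s-\omega_b)\big(1+\sqrt{b/s}\big)\le3s(\omega_s-\omega_b).$$

The right side of (13) is then at most $D(s)+s(\psi(b)-\psi(s))$, while its left side is at least $D(s)$. Thus $\psi$ is nondecreasing on $[c,1]$, and by (8), $\tau_T$ is nonincreasing.

For $c\le s\le\alpha\le1$, the inequality $\psi(\alpha)\ge\psi(s)$ reads $D(\alpha)\ge\alpha D(s)/s-18\alpha(\omega_s-\omega_\alpha)$. Since $\alpha\omega_\alpha\ge s\omega_s$, it follows that

$$D(\alpha)-D(s)\ge(\alpha-s)\psi(s).\tag{14}$$

*Choice of path.* If $b\le4a$, use the path $I+\theta Z$ and let $U(s)$ be the right side of (13). This includes the case $b=c$, where we take $B=K$ and the one-point path $K$. If $b>4a$, use the path $K+\theta Z$ and let $U(s)$ be the right side of (10). In each case $\Delta(q(s))\le U(s)$.

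Write $\delta'=\tau_T(a)-\tau_T(b)=\psi(b)-\psi(a)+2(\omega_a-\omega_b)$. We claim that

$$U(s)\le D(s)+s\delta'\qquad\text{for }s\in[a,b].$$

For the first path, this follows from the bound used to prove monotonicity. For the second, $\omega_a\ge2\omega_b$, so

$$\frac{U(s)-D(s)}s=\psi(b)-\psi(s)+18\omega_b-16\omega_s\le\psi(b)-\psi(a)+2\omega_b\le\delta'.$$

In both cases the slope of $U$ is everywhere at least $D(b)/b-6\omega_b\ge\psi(b)\ge\psi(a)$. With $s'=\max\{a,s\}$, the claim and (14) now give

$$\Delta(q(s))\le U(s')-(s'-s)\psi(a)\le D(\alpha)+\alpha\delta'-(\alpha-s)\psi(a).$$

Finally, $\Delta(q(s))-D(\alpha)=G(\alpha)-g(q(s))-T(\alpha-s)$, and $T-\psi(a)\le\tau_T(a)+20$ by (8). This proves (7). ∎

**Step 3: Cutting the front into stretches.** Set

$$\xi=\frac1{k\log k},\qquad\delta=\frac{20+\log(5/\xi)}{k-1},\qquad\lambda_n=d_{\max}-n\delta.$$

Assume that $k$ is large enough for $\xi\le1/30$ and $\delta\le1$. We construct supports $a_0\le a_1\le\cdots$ and levels $T_n\ge\lambda_n$ such that

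$$c_{T_n}\le a_n\le c_{\lambda_n},\qquad\tau_{T_n}(a_n)=\lambda_n,\qquad\tau_{T_n}(a_{n+1})\ge\lambda_n-\delta.\tag{15}$$

Start with $T_0=d_{\max}$ and $a_0=c_{T_0}$. Let $a_{n+1}$ be the largest $b\in[a_n,c_{\lambda_{n+1}}]$ with $\tau_{T_n}(b)\ge\lambda_{n+1}$.

- If $a_{n+1}<c_{\lambda_{n+1}}$, then $\tau_{T_n}(a_{n+1})=\lambda_{n+1}$ by continuity. Set $T_{n+1}=T_n$.
- If $a_{n+1}=c_{\lambda_{n+1}}$, set $T_{n+1}=\lambda_{n+1}$. Then $\tau_{T_{n+1}}(a_{n+1})=\lambda_{n+1}$ by Lemma A.3.

Each $\tau_T$ is bounded, so the second case occurs infinitely often. Hence $a_n=1$ for all large $n$.

Write $K^n=K_{T_n}$. Let $B^n$ and $q_n(\cdot)$ be given by Lemma A.3 for $T_n$ and $[a_n,a_{n+1}]$. By (7) and (15),

$$G(\alpha)\le g(q_n(s))+(\lambda_n+20)(\alpha-s)+\alpha\delta\qquad\text{for }\alpha\ge\max\{a_n,s\}.\tag{16}$$

**Step 4: What each ranking retains.** The ranking responsible for stretch $n$ will enter it holding an allocation $R_n$. Define $R_0=\dots=R_{k-1}=0$ and

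$$R_{n+k}=R_n\vee R_{n+1}\vee K^n\vee B^n\vee K^{n+1}.$$

We claim that

$$R_n\text{ is }\big(\lambda_n+20+\log(1/\xi)\big)\text{-rich}.\tag{17}$$

This is trivial for $n<k$. All five allocations defining $R_{n+k}$ are $\lambda_{n+1}$-rich: the first two by induction, and the others by (15) and Lemma A.2(a). So $R_{n+k}$ is rich at level $\lambda_{n+1}-\log5=\lambda_{n+k}+20+\log(1/\xi)$, as claimed.

Let $\ell_n=\max\{a_n,|K^n\vee R_n|\}$. We next show that

$$\ell_n\le(1+3\xi)\,a_n.\tag{18}$$

Suppose $\ell_n>a_n$, and put $c=c_{T_n}$ and $x=\ell_n-c>0$. We have $\tau_{T_n}(\ell_n)\le\lambda_n$, $\Phi(T_n)\le g(K^n)-\lambda_nc$ and $\ell_n(1-\sqrt{c/\ell_n})\le x$. The definition of $\tau_{T_n}$ therefore gives

$$G(\ell_n)\le g(K^n)+(\lambda_n+20)x.$$

On the other hand, (4) and (17) give

$$G(\ell_n)\ge g(K^n\vee R_n)\ge g(K^n)+\big(\lambda_n+20+\log(1/\xi)\big)x-M(c,x).$$

By (2), these imply $\log(1/\xi)\le1+\log(\ell_n/x)$, that is, $x\le e\xi\ell_n$. Hence $\ell_n\le c/(1-e\xi)\le(1+3\xi)a_n$.

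**Step 5: The rankings and their regret.** Ranking number $n\bmod k$ moves from $R_n$ to $R_{n+k}$ in four nondecreasing legs:

1. straight to $q_n(s_0)\vee R_n$, which has support at most $\ell_n$;
2. along $q_n(s)\vee R_n$ to $W=q_n(a_{n+1})\vee R_n$, which has support at least $a_{n+1}$;
3. straight to $W\vee K^{n+1}\vee R_{n+1}$, which has support at least $\ell_{n+1}$;
4. straight to $R_{n+k}$.

Every $\alpha$ with $\ell_n\le\alpha\le\ell_{n+1}$ is thus the support of a point $q$ on leg 2 or leg 3.

On leg 2, let $x=|q|-s$. By (4), (17) and (3),

$$g(q)-g(q_n(s))-(\lambda_n+20)x\ \ge\ x\log(1/\xi)-M(s,x)\ \ge\ -|q|\log(1+\xi)\ \ge\ -\xi|q|.$$

This applies in particular to $q=W$.

On leg 3, let $y=\alpha-|W|$. By (18), $y\le\ell_{n+1}-a_{n+1}\le3\xi\alpha$. By Lemma A.2(b), $K^{n+1}\vee R_{n+1}$ is rich at level $\lambda_{n+1}-\log2\ge\lambda_n-2$. Lemma A.1(b), (4) and (2) give

$$g(q)-g(W)-(\lambda_n+20)y\ \ge\ -y\big(23+\log(\alpha/y)\big)\ \ge\ -3\xi\alpha\big(23+\log(1/\xi)\big).$$

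Combining these estimates with (16), on either leg

$$\mathrm{reg}(q)\le\delta+\xi\big(70+3\log(1/\xi)\big)=\frac{\log k+\log\log k+O(1)}{k}.$$

Since $\ell_0=a_0$ and $\ell_n=1$ for large $n$, every $\alpha\in[a_0,1]$ satisfies $\ell_n\le\alpha\le\ell_{n+1}$ for some $n$. One further ranking, starting with the atom $K^0$, has zero regret on $(0,a_0]$. The last display therefore bounds $\kappa_{k+1}$. Replacing $k$ by $k-1$ changes only the $O(1)$ term, and small $k$ are covered by $\kappa_k\le\log4$. ∎

### A.5 Proof of Corollary 3.6

Fix a small $\beta>0$ and a finite grid $\alpha_0<\alpha_1<\cdots$ ending at $1$, with consecutive ratios at most $1+\beta$. Choose $Q_l$ of support at least $\alpha_l$ with $d(Q_l)\ge F(\alpha_l)-\beta$. These sets generate a finite partition. Selecting random fractions of its cells reproduces the allocations of a partition-based model, whose front we call $\tilde F$.

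For $\alpha\in[\alpha_l,\alpha_{l+1}]$, scale $Q_l$ down to support $\alpha_l$ and add any mass $\alpha-\alpha_l$. With $r=\alpha_l/\alpha\ge1/(1+\beta)$, equation (4) and Lemma A.1(a) give

$$\tilde F(\alpha)\ge r\,d(Q_l)-H_2(r).$$

Since $F(\alpha)\le F(\alpha_l)\le\log(1/\alpha_0)$, a small enough $\beta$ ensures $\tilde F\ge F-\gamma/2$ on $[\alpha_0,1]$. Now take $k$ rankings with regret at most $\kappa_k+\gamma/2$ in the partition-based model. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Proof of Proposition 3.2

As in the hardness construction of [1], let $Y$ identify the atom. Then $h(q)=\sum_i\pi_i\phi(q_i/\pi_i)\le0$, with equality exactly for unions of whole atoms. Take $\pi_i$ proportional to $2^i$. Distinct unions have distinct supports, so each is the only optimal allocation of its support. No two unions of $\lfloor m/2\rfloor$ atoms are nested, so each needs its own ranking. ∎

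### B.2 A family of hard models

Fix sizes $\rho_0,\dots,\rho_n>0$ and real values $v_0,\dots,v_n$. For large $\Gamma$, let $Y$ take values in $\{0,\dots,n,*\}$, with $P(Y=i)=e^{-\Gamma-v_i}$ for $0\le i\le n$. Atom $S_i$ has mass $e^{-2\Gamma}\rho_i$, and $Y=i$ on it. A background atom carries the rest of the distribution. Its mass exceeds $1/2$, so its deviation is less than $1$.

We measure supports in units of $e^{-2\Gamma}$. A nonzero allocation $q\in\prod_i[0,\rho_i]$ without background has deviation $\Gamma+d^\circ(q)$, where

$$d^\circ(q)=\sum_iw_iv_i-H(w),\qquad w=q/|q|.$$

Let $F^\circ(\alpha)=\max_{|q|=\alpha}d^\circ(q)$.

Suppose that a subgroup has background share $\beta$ and remaining part $q$. By convexity, its deviation is at most $\beta+(1-\beta)(\Gamma+d^\circ(q))$. Since $d^\circ$ is bounded, we obtain the following as $\Gamma\to\infty$:

$$\text{if its deviation is at least }\Gamma-O(1),\text{ then it is at most }\Gamma+d^\circ(q),\text{ and }\beta=O(1/\Gamma).\tag{19}$$

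**Lemma B.1.** *There are $k$ continuous nondecreasing paths $q^1,\dots,q^k$ in $\prod_i[0,\rho_i]$ such that, for each $0<\alpha\le\sum_i\rho_i$, some $j$ satisfies $|q^j(\alpha)|=\alpha$ and $d^\circ(q^j(\alpha))\ge F^\circ(\alpha)-\kappa_k$.*

*Proof.* For each $\Gamma$, take $k$ rankings with regret at most $\kappa_k+1/\Gamma$ and delete their background coordinate. The resulting paths are nondecreasing and $1$-Lipschitz in $\alpha$. By (19), for each $\alpha$ one of them has mass $\alpha(1-O(1/\Gamma))$ and value $d^\circ\ge F^\circ(\alpha)-\kappa_k-1/\Gamma$.

By the Arzelà–Ascoli theorem, all $k$ paths converge uniformly along some sequence $\Gamma\to\infty$. For a fixed $\alpha$, the same index $j$ works infinitely often along this sequence. The claim follows because $d^\circ$ is continuous away from zero. ∎

For the lower bounds on $\kappa_k$ we take $v_i=-\zeta\log\rho_i$ with $0<\zeta<1$. Substituting $\log\rho_i=\log(\rho_i/q_i)+\log w_i+\log|q|$ gives

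$$d^\circ(q)=-\zeta\log|q|-(1-\zeta)H(w)-\zeta\sum_iw_i\log\frac{\rho_i}{q_i}.\tag{20}$$

Every term of the last sum is nonnegative.

### B.3 Sharpness in Theorem 3.3

Use two atoms with $(\rho_0,\rho_1)=(r,1)$ and $(v_0,v_1)=(v,0)$, and let $\Gamma\to\infty$.

For part 1, take $v=0$. Then $S_0$ and $S_1$ are both optimal. By (19), a superset of $S_0$ with support $1$ and bounded regret has weights tending to $(r,1-r)$. Its regret is therefore at least $H_2(r)-o(1)$.

For part 2, take $0<v<H_2(r)/r$. An optimal subgroup of support $1$ has deviation at least $\Gamma$. By (19), the weight $w_0$ of $S_0$ in its non-background part satisfies $w_0\le r+o(1)$ and $w_0v\ge H_2(w_0)$. Since $H_2(w)/w$ is decreasing, this forces $w_0=0$ for large $\Gamma$. All subsets of this subgroup then have deviation at most $\Gamma$, whereas $d(S_0)=\Gamma+v$. Those of support $r$ have regret at least $v$, which can be arbitrarily close to $H_2(r)/r$. ∎

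### B.4 The lower bound in Theorem 3.4

Suppose $\kappa_1<\log2$. Choose $\zeta>0$ with $\kappa_1<(1-\zeta)\log2-\zeta$ and an integer $n\ge2/\zeta$. Let $\rho_i=e^i$ for $0\le i\le n$.

On $[1,e^n]$ we have $F^\circ(\alpha)\ge-\zeta(1+\log\alpha)$, by taking part of a single atom. By (20), the path of Lemma B.1 satisfies $(1-\zeta)H(w)-\zeta\le\kappa_1$ on this interval. Hence $H(w)<\log2$, so some atom has weight greater than $1/2$. By continuity, it is the same atom throughout the interval.

At $\alpha=e^n$, only atom $n$ is large enough to have this weight. At $\alpha=1$ we then get $d^\circ<-\zeta n/2\le-1$, while $F^\circ(1)\ge0$. This contradicts $\kappa_1<\log2$. ∎

### B.5 The lower bound in Theorem 3.5

For large $k$, set

$$\delta=\frac{\log k-\log\log k}{k+1},\qquad\zeta=1-\frac2{\log(1/\delta)},\qquad\rho_i=e^{i\delta}\quad(0\le i\le k).$$

Then $\zeta\delta=(\log k-\log\log k-O(1))/k$, so it suffices to prove $\kappa_k\ge\zeta\delta$. Suppose otherwise.

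For each $j$ we have $F^\circ(\rho_j)\ge-\zeta\log\rho_j$. By Lemma B.1 and (20), one of the $k$ paths passes at $\alpha=\rho_j$ through an allocation $q$ with $|q|=\rho_j$ and

$$(1-\zeta)H(w)+\zeta\sum_iw_i\log\frac{\rho_i}{q_i}<\zeta\delta.\tag{21}$$

We show that $q$ lies almost entirely in atom $j$. Let $w_i$ be its largest weight. If $w_i\le1/2$, then $H(w)\ge\log2$, and in any case $H(w)\ge H_2(w_i)$. So $w_i\le e^{-\delta}$ would give

$$H(w)\ge H_2(e^{-\delta})\ge\frac\delta2\log\frac1\delta=\frac{\delta}{1-\zeta},$$

contrary to (21). Thus $w_i>e^{-\delta}$. It follows that $\rho_i\ge q_i>e^{-\delta}\rho_j$, so $i\ge j$. If $i>j$, then, since $w_i\ge\delta$,

$$w_i\log\frac{\rho_i}{q_i}\ge w_i\Big(\delta+\log\frac1{w_i}\Big)\ge w_i\delta+w_i(1-w_i)\ge\delta,$$

again contrary to (21). Hence $i=j$. Therefore $q_j>e^{-\delta}\rho_j$, and every other coordinate of $q$ is less than $\delta\rho_j$.

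There are $k+1$ thresholds $\rho_j$ and only $k$ paths, so one path serves two thresholds $\rho_i<\rho_j$. Its $i$-th coordinate is nondecreasing, which gives $e^{-\delta}\rho_i<\delta\rho_j$. Thus $\delta e^{(k+1)\delta}>1$. But our choice of $\delta$ gives $\delta e^{(k+1)\delta}=\delta k/\log k<1$, a contradiction. ∎
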